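# Escaping Saddle Points with Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, stochastic gradient descent (SGD) shuffles the data and then visits every example once per epoch. Saddle-escape theorems for independent sampling do not cover this method, because the gradient noise at a fixed point sums to exactly zero over each epoch. Existing results for reshuffling inject extra noise, are local, or give no bound on the running time. We prove that random reshuffling finds a second-order stationary point in polynomial time, from any initial point, with a constant step size and no perturbation. Besides smoothness and bounded noise, we assume only the Correlated Negative Curvature condition used for independent sampling. With $n$ components, plain reshuffling returns an $(\epsilon,\sqrt\epsilon)$-second-order stationary point after $\tilde O(n\epsilon^{-2}+n^{2/3}\epsilon^{-8/3}+\epsilon^{-3})$ component gradients, and the exponent $3$ is sharp. Heavy ball momentum lowers the bound to $\tilde O(n\epsilon^{-7/4}+n^{2/3}\epsilon^{-7/3})$. The proof compares two runs whose orders differ by a cyclic rotation of one epoch. Negative curvature turns the rotation into an escape signal, which the recursion then amplifies.

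## 1 Introduction

Random reshuffling is the usual way of feeding data to SGD in deep learning, often together with heavy ball momentum (Algorithm 1). Its convergence to first-order stationary points is well studied (Mishchenko et al., 2020; Nguyen et al., 2021). However, a first-order stationary point may be a saddle. The standard explanation of why SGD leaves saddles is that fresh noise pushes it along a direction of negative curvature (Ge et al., 2015; Daneshmand et al., 2018). Under reshuffling, the pushes received early in an epoch are taken back, to first order, before the epoch ends.

Qiu et al. (2026) point out that the classical arguments fail for reshuffling even when the noise excites every direction. They prove that it avoids strict saddles asymptotically from almost every initial point. To our knowledge, the quantitative question has remained open: *does unperturbed random reshuffling reach a second-order stationary point in polynomial time?* Asymptotic avoidance does not answer it, since gradient descent also avoids saddles and can still need exponential time (Du et al., 2017).

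> **Algorithm 1: Random reshuffling with heavy ball momentum**
> 1. Input: step size $\eta$, momentum parameter $\beta\in[0,1)$, and $w_0\in\mathbb R^d$. Set $m_{-1}=0$.
> 2. Let $i_0,i_1,\dots$ be a concatenation of independent uniform permutations of $\{1,\dots,n\}$.
> 3. For $t=0,1,\dots$, set $m_t=\beta m_{t-1}+\nabla f_{i_t}(w_t)$ and $w_{t+1}=w_t-\eta m_t$.

We study $\min_w f(w):=\frac1n\sum_{i=1}^n f_i(w)$ with $n\ge2$. The goal is an $(\epsilon,\sqrt\epsilon)$-second-order stationary point, that is,
$$\|\nabla f(w)\|\le\epsilon\quad\text{and}\quad\nabla^2f(w)\succeq-\sqrt\epsilon\,I.\tag{1}$$
Some condition on the noise $\xi_i(w):=\nabla f_i(w)-\nabla f(w)$ is necessary: if all components coincide, a run started at a saddle never moves. We use the condition of Daneshmand et al. (2018), in its variance form.

**Definition 1.** The problem has **Correlated Negative Curvature (CNC)** with parameter $\gamma\in(0,1]$ if the following holds. Whenever $\|\nabla f(w)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(w))<-\sqrt\epsilon$, some unit eigenvector $v$ of this smallest eigenvalue satisfies
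$$\frac1n\sum_{i=1}^n\langle\xi_i(w),v\rangle^2\ge\gamma .$$

This is a property of the data at single points. It does not refer to permutations or trajectories, and it allows $n\le d$.

**Contribution:** We answer the question affirmatively under CNC. Treating $\gamma$ and the failure probability as constants, we show that an average of consecutive iterates of Algorithm 1 satisfies (1) after

- $\tilde O(n\epsilon^{-2}+n^{2/3}\epsilon^{-8/3}+\epsilon^{-3})$ iterations when $\beta=0$;
- $\tilde O(n\epsilon^{-7/4}+n^{2/3}\epsilon^{-7/3})$ iterations for a suitable $\beta$ close to $1$.

We also show that $\Omega(\epsilon^{-3})$ iterations are necessary when $\beta=0$.

Our starting point is an idea of Wang, Lin and Abernethy (2020), who treat independent sampling. They locate the escape signal in a geometrically weighted sum of gradients, the momentum. They then unroll the recursion around a fixed Hessian and show that the signal outgrows an upper bound on the distance travelled. This viewpoint suits reshuffling, where the plain sum of the noise vanishes but a geometrically weighted sum does not. They assume that the weighted sum carries a signal. Here we derive the signal from Definition 1.

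**Notation:** We write $u_t:=w_{t+1}-w_t$, with $u_{-1}=0$, and set $\theta:=1-\beta$ and $h:=\eta/\theta$. Algorithm 1 then reads $u_t=\beta u_{t-1}-\eta\nabla f_{i_t}(w_t)$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. For a random vector, $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$.

## 2 Background

### 2.1 A thought experiment

Take $f_i(w)=-\frac\lambda2w^2+b_iw$ with $\sum_ib_i=0$, and let $\beta=0$ and $\mu=1+\eta\lambda$. One epoch gives
$$w_n=\mu^nw_0-\eta\sum_{t<n}\mu^{n-1-t}b_{i_t}.$$
The sum has the form of a momentum buffer with parameter $\mu>1$. It vanishes if $\lambda=0$, so it is the curvature that prevents the noise from cancelling. Now move the first example to the end of the epoch and keep the others in order. This changes $w_n$ by $\eta^2n\lambda\,b_{i_0}$, up to terms of order $\eta^3$. Later epochs multiply the difference by $\mu^n$ each, so the two runs cannot both stay near the saddle. They have the same distribution, so each leaves with positive probability.

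For general components, reordering an epoch also produces terms of the form $\eta^2\nabla^2f_i\,\nabla f_j$. These lack the small factor $\lambda\approx\sqrt\epsilon$ and can be much larger than the signal. We use a rotation because, apart from one step, the rotated run is a time shift of the original one. We will show that the unwanted terms then telescope.

### 2.2 Related works

**Random reshuffling:** The standard bound for finding an $\epsilon$-stationary point is $O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-3})$ (Mishchenko et al., 2020; Nguyen et al., 2021). The same power of $\epsilon$ is known with momentum (Tran et al., 2021; Qiu et al., 2024). For strongly convex problems, Shaw and Whalley (2025) show that momentum reduces the stationary error of reshuffling. Our Lemma 7 exploits the same effect.

Three works concern saddles. Beneventano (2023) shows that a run started at a saddle drifts away if $\sum_i\langle v,\nabla^2f_i\nabla f_i\rangle\ne0$. That result is local, and its condition fails in the example of Section 2.1. Qiu et al. (2026) prove almost sure avoidance with vanishing steps and random initialization. They need no excitation and give no rate. The 2023 version of Yu and Li obtains a rate for a modified method that injects perturbations near stationary points.

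**Reaching a second-order stationary point:** Under independent sampling and CNC, Daneshmand et al. (2018) and Wang et al. (2020) reach (1) in $\tilde O(\epsilon^{-5})$ iterations, using periodically enlarged steps. Fang et al. (2019) obtain $\tilde O(\epsilon^{-3.5})$ under a stronger noise condition.

We borrow several tools. Comparing two runs near a saddle is due to Jin et al. (2017), whose runs differ in an injected perturbation. Localizing a momentum method through its energy follows Jin et al. (2018). Averaging over a window follows Fang et al. (2019) and, for the heavy ball differential equation, Okamura et al. (2024). The swap argument for the bias follows Nagaraj et al. (2019) and Sherman et al. (2021). Our summation by parts plays a role similar to the change of variables in Qiu et al. (2026). Appendix A compares the rates.

## 3 Main Results

### 3.1 Assumptions and parameters

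**Assumption 1.** Each $f_i$ has a $1$-Lipschitz gradient and a $1$-Lipschitz Hessian. Moreover, $\|\xi_i(w)\|\le1$ for all $i$ and $w$, and $f(w_0)-\inf f\le\Delta$ for some $\Delta\ge1$.

The unit constants are a normalization. If the three constants are $L,\rho,\sigma$, put $\bar L=\max\{L,\sqrt{\rho\sigma}\}$ and replace $f_i(w)$ by $\rho^2\bar L^{-3}f_i(\bar Lw/\rho)$.

Fix $\epsilon,\delta\in(0,1]$ and define
$$\iota=C_0\log\frac{dn}{\epsilon\gamma\delta},\qquad N=\sqrt{n\iota},\qquad R=\frac{c_1\sqrt{\gamma\epsilon}}{\iota},\qquad\tilde\epsilon=\frac{c_2\gamma\sqrt\delta\,\epsilon}{\iota^3}.$$
The absolute constants are chosen in this order: $c_1$ small, then $c_2$ small, then $C_0$ large. The generic constants $C$ do not depend on them. We consider two settings.

| Setting | $\omega$ | $\eta$ | $\beta$ | $h$ |
|---|---|---|---|---|
| (SGD) | $\min\{\frac1{8n},\ \tilde\epsilon,\ (\tilde\epsilon/n)^{2/3}\}$ | $\omega$ | $0$ | $\omega$ |
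| (HB) | $\min\{\frac1{8n},\ (\tilde\epsilon/n)^{2/3}\epsilon^{-1/12}\}$ | $\omega^2$ | $1-\omega\epsilon^{1/4}$ | $\omega\epsilon^{-1/4}$ |

In both settings, let
$$\mathcal T=n\Big\lceil\frac{\iota}{nh\sqrt\epsilon}\Big\rceil,\qquad K=\Big\lceil\frac{\Delta}{nh\tilde\epsilon^2}\Big\rceil,\qquad\hat w=\frac1{\mathcal T}\sum_{t=kn}^{kn+\mathcal T-1}w_t,$$
where $k$ is uniform on $\{0,\dots,K-1\}$ and independent of the permutations. The average $\hat w$ is the output. It is never fed back into the algorithm.

### 3.2 Convergence results

**Theorem 1.** Suppose that Assumption 1 and CNC hold. In either setting, $\hat w$ satisfies (1) with probability at least $1-\delta$. The number of component gradients used is
$$O\Big(\Delta\Big(\frac n{\tilde\epsilon^2}+\frac{n^{2/3}}{\tilde\epsilon^{8/3}}+\frac1{\tilde\epsilon^3}\Big)\Big)\ \text{ in (SGD)},\qquad O\Big(\Delta\Big(\frac{n\epsilon^{1/4}}{\tilde\epsilon^2}+\frac{n^{2/3}\epsilon^{1/3}}{\tilde\epsilon^{8/3}}\Big)\Big)\ \text{ in (HB)}.$$

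For fixed $\gamma$ and $\delta$, the quantity $\tilde\epsilon$ equals $\epsilon$ up to logarithmic factors, which gives the rates in the introduction. For fixed $n$, the first rate is tight up to such factors.

**Proposition 1.** Let $n\ge2$, $\epsilon\le c/n^2$ and $\beta=0$. Let the step size be a constant in $(0,1]$, or any sequence in $[0,\frac1{4n}]$ that is constant within each epoch. There is a one-dimensional instance satisfying CNC and Assumption 1 with $\Delta=1$ such that, for all permutations, $|f'|>\epsilon$ on the convex hull of the first $c\epsilon^{-3}$ iterates.

**Remark 1: (the cost of a second-order guarantee)** We have $n^{2/3}\epsilon^{-8/3}=(n\epsilon^{-2})^{1/3}(\sqrt n\,\epsilon^{-3})^{2/3}$. Up to logarithms, the (SGD) bound is therefore never worse in $n$ and $\epsilon$ than the standard first-order bound for reshuffling.

**Remark 2: (the effect of momentum)** For every $n$, the (HB) bound is smaller than the (SGD) bound by a factor of order at least $\epsilon^{-1/4}$. For fixed $n$, the escape window $\mathcal T$ drops from $\tilde O(\epsilon^{-3/2})$ to $\tilde O(\epsilon^{-5/6})$. We need neither the enlarged steps nor the three trajectory conditions (APAG, APCG, GrACE) of Wang et al. (2020).

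**Remark 3: (scope)** As in earlier CNC analyses, the bounds are polynomial in $1/\gamma$ and $1/\delta$. The dimension appears explicitly only in $\iota$, but $\gamma$ may depend on it. We do not claim optimality among all algorithms. Methods built on full gradients or variance reduction, with explicit escape mechanisms, can be faster (Jin et al., 2018; Fang et al., 2018).

#### 3.2.1 Escaping saddle points

The proof sets two facts against each other. In most windows the iterates barely move. Near a saddle, they move with probability at least $\gamma/8$. Hence few windows can lie near saddles. The first fact is the following lemma, proved in Appendix C.

**Lemma 1.** With probability at least $1-\gamma\delta/16$, we have $\|\nabla f(\hat w)\|\le\sqrt\epsilon R$ and $\|w_t-\hat w\|\le R$ for all $kn\le t\le kn+2\mathcal T$.

For the second fact, renumber time so that an epoch starts at $t=0$, from an arbitrary fixed state $(w_0,u_{-1})$. Fix a point $a$ with
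$$\|\nabla f(a)\|\le\sqrt\epsilon R,\qquad H:=\nabla^2f(a),\qquad\lambda:=-\lambda_{\min}(H)>\sqrt\epsilon.$$
Let $v$ be the eigenvector from Definition 1, and put $B_i:=\nabla^2f_i(a)-H$. Let $\mu=1+\kappa>1$ be the larger root of $\mu^2-(1+\beta+\eta\lambda)\mu+\beta=0$. Let $\tau$ be the least multiple of $n$ with $\kappa\tau\ge\iota/2$. Appendix B.1 verifies that
$$\kappa\le2\omega,\quad \omega\le2\kappa/\lambda,\quad\kappa n\le\tfrac14,\quad\kappa N\le R,\quad\kappa\tau\le\iota,\quad\tau\le\mathcal T.\tag{2}$$

Define $t^+=t+1$ for $0\le t\le n-2$, $(n-1)^+=0$, and $t^+=t$ for $t\ge n$. The **rotated run** $w'_t$ starts from the same state and uses the indices $i'_t=i_{t^+}$. It has the same law as the original run. Put
$$z_t:=w'_t-w_t,\qquad y_t:=w'_t-w_{t^+},\qquad S_t:=\sum_{j=0}^tB_{i'_j}.$$
Thus $z_t$ compares the runs at the same time, and $y_t$ compares them where they use the same example. Note that $S_t=0$ at the end of every epoch.

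Call a run **stuck** if its iterates at times $0,\dots,\mathcal T$ lie within distance $R$ of $a$. Call it **balanced** if its partial sums $\sum_{j\le t}\xi_{i_j}(a)$ and $\sum_{j\le t}B_{i_j}$ have norm at most $N$ for all $t<\mathcal T$.

**Lemma 2.** Suppose that both runs are stuck. Then $z_{-1}=z_0=0$, and for $0\le t<\mathcal T$,
$$z_{t+1}=(1+\beta)z_t-\beta z_{t-1}-\eta Hz_t-\eta\big[(P_t+V_t)-(P_{t-1}+V_{t-1})+Q_t\big].\tag{3}$$
Here $P_{-1}=V_{-1}=0$, and:

- $\|P_t-(\xi_{i'_t}(a)-\xi_{i_0}(a))\|\le6R$ for $0\le t<n$, and $P_t=0$ for $t\ge n-1$;
- $V_t=S_ty_{t+1}$;
- $Q_t=E_ty_t-S_t(y_{t+1}-y_t)$ for some matrices with $\|E_t\|\le R$.

Consequently,
$$\Big\langle v,\,z_\tau-\frac\beta\mu z_{\tau-1}\Big\rangle=-\eta\mu^{\tau-1}\sum_{t<\tau}\mu^{-t}\Big\langle v,\,\frac\kappa\mu(P_t+V_t)+Q_t\Big\rangle.\tag{4}$$

The proof is in Appendix D. The sequence $P$ carries the signal.

**Lemma 3.** Suppose that both runs are stuck and balanced, and that $\langle v,\xi_{i_0}(a)\rangle^2\ge\gamma/2$. Then
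$$\Big|\frac\kappa\mu\sum_{t<\tau}\mu^{-t}\langle v,P_t\rangle\Big|\ge\frac12\kappa n\sqrt\gamma .$$

*Proof.* The vectors $\xi_{i'_t}(a)$ for $t<n$ sum to zero, and their partial sums have norm at most $N$. Summation by parts gives $\|\sum_{t<n}\mu^{-t}\xi_{i'_t}(a)\|\le n\kappa N\le nR$. Also, $\sum_{t<n}\mu^{-t-1}\ge ne^{-\kappa n}\ge\frac34n$. The left side is therefore at least $\kappa n(\frac34\sqrt{\gamma/2}-7R)$. Since $\frac3{4\sqrt2}>\frac12$ and $R\le c_1\sqrt\gamma$, the claim follows. ∎

The main technical step, proved in Appendix E, is that the other terms are smaller than the signal. Write $[x]:=\sum_{t=0}^{\tau-1}\mu^{-t}\|x_t\|$.

**Lemma 4.** If both runs are stuck and balanced, then $Z:=\kappa[V]+[Q]\le\frac14\kappa n\sqrt\gamma$.

The right side of (4) is thus exponentially large in $\iota$, while the left side is at most $4R$. This contradiction gives the escape lemma, proved in Appendix F.

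**Lemma 5.** From every state $(w_0,u_{-1})$, the probability that the run is not stuck is at least $\gamma/8$.

## 4 Conclusion

The randomness in the order of the data is enough to escape saddle points in polynomial time, even though the noise of each epoch sums to zero. The rate for plain reshuffling is sharp in $\epsilon$, and a large momentum parameter improves it. Two questions remain. Our proof covers $\beta=0$ and a tuned $\beta$ near $1$. For an intermediate value such as $0.9$, the rotation creates boundary terms that we have not controlled. We also do not know whether the exponent $7/3$ is sharp.

## Appendix A. Comparison of rates

The table counts the component gradients needed to reach (1). It shows only the dependence on $n$, $\epsilon$ and $\beta$, and omits logarithms.

| Work | Sampling | Source of escape | Complexity |
|---|---|---|---|
| Daneshmand et al. (2018) | independent | CNC, enlarged steps | $\epsilon^{-5}$ |
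| Wang et al. (2020) | independent | CNC, enlarged steps, trajectory conditions | $(1-\beta)\epsilon^{-5}$ |
| Fang et al. (2019) | independent | dispersive noise | $\epsilon^{-3.5}$ |
| Yu and Li (2023 version) | reshuffling | injected noise | $n\epsilon^{-5/2}+\sqrt n\,\epsilon^{-3}$ |
| Qiu et al. (2026) | reshuffling | random initialization | no rate |
| This work, (SGD) | reshuffling | CNC | $n\epsilon^{-2}+n^{2/3}\epsilon^{-8/3}+\epsilon^{-3}$ |
| This work, (HB) | reshuffling | CNC | $n\epsilon^{-7/4}+n^{2/3}\epsilon^{-7/3}$ |

The rate of Yu and Li is quoted from memory of their first version, as the 2026 revision is devoted to first-order guarantees. Their perturbed method needs neither CNC nor uniformly bounded noise. None of our proofs uses a result from this table.

## Appendix B. Lemmas 6 and 7

### B.1 Relations between the parameters

Both settings satisfy $n\omega^2\le\tilde\epsilon$. In (SGD) this follows from $\omega^{3/2}\le\tilde\epsilon/n$. In (HB) we have $\omega^{3/2}\le\epsilon^{-1/8}\tilde\epsilon/n$ and $\omega^{1/2}\le\epsilon^{7/24}\le\epsilon^{1/8}$. Hence $N\omega\le\sqrt{\iota\tilde\epsilon}\le\sqrt{c_2}\,R/c_1$, and we obtain
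$$\begin{gathered}n\omega\le\tfrac18,\qquad\omega\le N\omega\le R/100,\qquad\omega\le h\le c_1,\qquad\omega^4\le c_2^2\gamma\delta,\\ \iota\le h\sqrt\epsilon\,\mathcal T\le2\iota,\qquad\mathcal T\le\min\{\omega^{-2},nK\},\qquad de^{-\iota/128}\le\omega^{10}.\end{gathered}\tag{5}$$
The last inequality holds for large $C_0$, because $1/\omega\le8n/\tilde\epsilon$ is polynomial in $\iota$ and $n/(\epsilon\gamma\delta)$.

Put $\zeta=\eta$ in (SGD) and $\zeta=\eta n$ in (HB). The definition of $\omega$ gives
$$n^2\omega^3\le\tilde\epsilon^2\ \text{ in (SGD)},\qquad\zeta^2/h=n^2\omega^3\epsilon^{1/4}\le\tilde\epsilon^2\ \text{ in (HB)}.\tag{6}$$
In (HB) we also have $\theta=h\sqrt\epsilon$ and $n^2h=n^2\eta/\theta\le1/\theta\le\mathcal T$. It follows in both settings that
$$\zeta\le\min\{\omega,\tilde\epsilon\},\qquad n^2h^2\le1/h\le\mathcal T,\qquad n^2\zeta^2\le\mathcal T\tilde\epsilon^2.\tag{7}$$

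Finally we verify (2). In (SGD), $\kappa=\omega\lambda$. In (HB), put $x=\omega\sqrt\lambda\in[\theta,1]$. Then $\kappa(\kappa+\theta)=x^2(1+\kappa)$, which forces
$$\tfrac12\omega\sqrt\lambda\le\kappa\le2\omega\sqrt\lambda\quad\text{in (HB)}.\tag{8}$$
In both settings $\kappa\ge h\sqrt\epsilon/2$, so $\tau\le\mathcal T$. The rest of (2) follows from $\lambda\le1$ and (5).

### B.2 Random permutations

**Lemma 6.** Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$.

(a) If vectors $x_{j,i}$ satisfy $\sum_ix_{j,i}=0$ for every $j$ and $\|x_{j,i}\|\le b$, then $\mathbb E\|\sum_{j=1}^nx_{j,\pi(j)}\|^2\le2nb^2$.

(b) Fix $w$ and $t\le n$. With probability at least $1-8\omega^{10}$, both $\sum_{j\le t}\xi_{\pi(j)}(w)$ and $\sum_{j\le t}(\nabla^2f_{\pi(j)}(w)-\nabla^2f(w))$ have norm at most $N$.

*Proof.* (a) Let $W=\sum_{j,i}\|x_{j,i}\|^2\le n^2b^2$. For $j\ne l$, the zero sums give
$$\mathbb E\langle x_{j,\pi(j)},x_{l,\pi(l)}\rangle=-\frac1{n(n-1)}\sum_i\langle x_{j,i},x_{l,i}\rangle.$$
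The second moment therefore equals
$$\frac Wn-\frac{\sum_i\|\sum_jx_{j,i}\|^2-W}{n(n-1)}\le\frac W{n-1}\le2nb^2.$$

(b) We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1). It implies that a sum of at most $n$ symmetric $p\times p$ martingale differences, each of norm at most $b$, has norm at least $r$ with probability at most $2p\exp(-r^2/(8nb^2))$.

Let $A_1,\dots,A_n$ be symmetric, with zero sum and norms at most $2$. We may assume $t<n$. Then $M_j=\frac1{n-j}\sum_{l\le j}A_{\pi(l)}$ is a martingale with $\|M_j\|\le2$ and increments $(A_{\pi(j)}+M_{j-1})/(n-j)$. So the partial sum $(n-t)M_t$ is a sum of martingale differences of norm at most $4$. Its norm exceeds $N$ with probability at most $2pe^{-\iota/128}$. Apply this to the centered Hessians ($p=d$) and to the symmetric dilations of the vectors $\xi_i(w)$ ($p=d+1$), and use (5). ∎

### B.3 One epoch

Consider an epoch $t=0,\dots,n-1$, and condition on its initial state $(w_0,u_{-1})$. Let $\bar w_t$ and $\bar u_t$ denote the deterministic run from this state that uses $\nabla f$ at every step. Define
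$$s^2=\frac1n\sum_{t<n}\|\bar u_t\|^2,\qquad\Lambda=\frac sh+\tilde\epsilon,\qquad\Phi_t=f(w_t)+\frac\beta{2\eta}\|u_{t-1}\|^2,$$
$$X=\frac{w_n-w_0}h,\qquad Y=\sum_{t<n}\xi_{i_t}(w_t).$$

**Lemma 7.**

(a) $\mathbb E\Phi_n\le\Phi_0-\frac{ns^2}{4h}+Cnh\tilde\epsilon^2$.

(b) $\|\mathbb EX\|+\|\mathbb EY\|\le Cn\Lambda$, and $\mathbb E\|X-\mathbb EX\|^2+\mathbb E\|Y-\mathbb EY\|^2\le Cn\mathcal T\Lambda^2$.

(c) In (HB), $\|u_{n-1}\|_{L^2}\le Ch\Lambda$.

(d) If all partial sums of $\xi_{i_t}(w_0)$ have norm at most $N$, then $\max_{t\le n}\|w_t-w_0\|\le2ns+2N\omega$.

*Proof.* Put $e_t=w_t-\bar w_t$, $r_t=\nabla f_{i_t}(w_t)-\nabla f(\bar w_t)$ and $U=\sum_{t<n}r_t$. Unrolling the recursion gives
$$e_t=-\sum_{j<t}\varphi_{t-j}r_j,\qquad\varphi_l=\eta(1+\beta+\dots+\beta^{l-1})\le\zeta\quad(l\le n).\tag{9}$$
We will use that $\zeta n\le\frac18$, that $\|r_j-\xi_{i_j}(\bar w_j)\|\le\|e_j\|$, that $\|\bar w_j-\bar w_l\|\le ns$, and that each $\xi_i$ is $2$-Lipschitz.

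*Step 1: fluctuations.* By (9) and Lemma 6(a), $\max_t\|e_t\|_{L^2}\le\zeta\sqrt{2n}+\frac18\max_t\|e_t\|_{L^2}$. Since $\sum_t\xi_{i_t}(w_0)=0$, Lemma 6(a) applied to $\xi_i(\bar w_t)-\xi_i(w_0)$ gives $\|\sum_t\xi_{i_t}(\bar w_t)\|_{L^2}\le Cn^{3/2}s$. Both $Y$ and $U$ differ from this sum by at most $2\sum_t\|e_t\|$. Therefore
$$\max_{t\le n}\|e_t\|_{L^2}\le2\zeta\sqrt n,\qquad\mathbb E\|Y\|^2+\mathbb E\|U\|^2\le Cn^3(s^2+\zeta^2).\tag{10}$$

*Step 2: bias.* Fix $t<n$. Let $w_t^{(j)}$ be the iterate obtained after exchanging positions $t$ and $j$ of the permutation. At most one index before time $t$ changes. Unrolling as in (9) gives $\|w_t^{(j)}-w_t\|\le2\zeta/(1-\zeta n)\le3\zeta$.

By exchangeability, $\mathbb E\xi_{i_t}(w_t)=\mathbb E\xi_{i_j}(w_t^{(j)})$ for every $j$. Averaging over $j$ and using $\sum_j\xi_{i_j}(w_t)=0$, we get $\|\mathbb E\xi_{i_t}(w_t)\|\le6\zeta$. Let $b=\max_t\|\mathbb Er_t\|$. Since the Hessian is Lipschitz,
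$$\|\mathbb E\nabla f(w_t)-\nabla f(\bar w_t)\|\le\|\mathbb Ee_t\|+\tfrac12\mathbb E\|e_t\|^2\le b/8+\zeta/4.$$
Thus
$$b\le8\zeta,\qquad\|\mathbb Ee_n\|\le8n\zeta^2,\qquad\|\mathbb EY\|\le6n\zeta.\tag{11}$$

*Step 3: the errors at the end of the epoch.* In (SGD) we have $e_n=-\eta U$. In (HB) we have $\mathbb E\|e_n\|^2\le4n\zeta^2\le4nh\tilde\epsilon^2$. By (6) and (10), both settings satisfy
$$\mathbb E\|e_n\|^2\le C(ns^2+nh\tilde\epsilon^2).\tag{12}$$
In (HB), the error $D:=u_{n-1}-\bar u_{n-1}$ has the two expressions
$$D=-\eta\sum_{j<n}\beta^{n-1-j}r_j=-\theta e_{n-1}-\eta U.$$
The second comes from summing $(e_{t+1}-e_t)-(e_t-e_{t-1})=-\theta(e_t-e_{t-1})-\eta r_t$ over $t<n$. Using $\theta^2\le\eta$ and $\eta n^2\le1$, we get
$$\|\mathbb ED\|\le8\eta n\zeta,\qquad\mathbb E\|D\|^2\le C\eta(ns^2+nh\tilde\epsilon^2).\tag{13}$$

*Step 4: the deterministic run.* Let $g=\nabla f(\bar w_n)$. We claim that
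$$\zeta\|g\|\le8s\ \text{ in both settings},\qquad\|\bar u_{n-1}\|\le6s\ \text{ in (HB)}.\tag{14}$$
In (SGD), the gradient norm grows by a factor at most $1+\eta$ per step, so $\eta\|g\|\le2\min_t\|\bar u_t\|\le2s$.

In (HB), the recursion shows that $\bar u_t$ is within $\theta ns+\eta n^2s\le s$ of $\bar u_{n-1}+\eta(n-1-t)g$. This affine sequence therefore has root mean square at most $2s$ over $0\le t<n$. Its variance is $\eta^2\|g\|^2(n^2-1)/12\ge\zeta^2\|g\|^2/16$, and its mean is within $\zeta\|g\|/2$ of $\bar u_{n-1}$. This gives (14).

Next, smoothness and $\eta\nabla f(\bar w_t)=\beta\bar u_{t-1}-\bar u_t$ give
$$f(\bar w_{t+1})\le f(\bar w_t)+\frac\beta{2\eta}\big(\|\bar u_{t-1}\|^2+\|\bar u_t\|^2\big)-\Big(\frac1\eta-\frac12\Big)\|\bar u_t\|^2.$$
Since $h\le1$, the energy of the deterministic run satisfies
$$\bar\Phi_{t+1}\le\bar\Phi_t-\|\bar u_t\|^2/(2h).\tag{15}$$

*Step 5: conclusion.* By smoothness and (11)–(14),
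$$\begin{aligned}\mathbb E\Phi_n-\bar\Phi_n&\le\langle g,\mathbb Ee_n\rangle+\tfrac12\mathbb E\|e_n\|^2+\tfrac\beta\eta\langle\bar u_{n-1},\mathbb ED\rangle+\tfrac\beta{2\eta}\mathbb E\|D\|^2\\&\le Cns\zeta+Cns^2+Cnh\tilde\epsilon^2,\end{aligned}$$
where the terms with $D$ are absent in (SGD). Because $\zeta\le\tilde\epsilon$ and $h\le c_1$, the right side is at most $\frac{ns^2}{4h}+Cnh\tilde\epsilon^2$. Together with (15), this proves (a).

For (b), the means are bounded by (11), $\zeta\le h$ and $\|\bar w_n-w_0\|\le ns$. By (7) and (10), $\mathbb E\|Y\|^2+\mathbb E\|U\|^2\le Cn\mathcal T\Lambda^2$. The variance of $X$ is at most $\mathbb E\|e_n\|^2/h^2$. This equals $\mathbb E\|U\|^2$ in (SGD) and is at most $4n\tilde\epsilon^2/h\le4n\mathcal T\tilde\epsilon^2$ in (HB).

Part (c) follows from (13), (14) and $\eta n\le h$.

For (d), the weights $\varphi_l$ are nondecreasing, so summation by parts gives $\|\sum_{j<t}\varphi_{t-j}\xi_{i_j}(w_0)\|\le\zeta N$. Then (9) yields $\max_t\|e_t\|\le\zeta N+\frac14ns+\frac18\max_t\|e_t\|$. Solving this inequality and adding $\|\bar w_t-w_0\|\le ns$ proves (d). ∎

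## Appendix C. Proof of Lemma 1

Let $J=\mathcal T/n\le K$. Write $s_j,\Lambda_j,X_j,Y_j$ for the quantities of epoch $j$, and set $\Lambda_{-1}=0$. Sum Lemma 7(a) over $3K$ epochs. Since $\Phi_0=f(w_0)$, $\Phi_t\ge\inf f$ and $\Delta\le Knh\tilde\epsilon^2$, we get $\sum_{j<3K}\mathbb E\Lambda_j^2\le CK\tilde\epsilon^2$. Because $k$ is uniform and independent of the run,
$$\|\Lambda_{k+l}\|_{L^2}\le C\tilde\epsilon\qquad\text{for each }-1\le l<2J.\tag{16}$$
Split each $X_j$ and $Y_j$ into its conditional mean and a martingale difference. Lemma 7(b), inequality (16) and Doob's inequality, applied conditionally on $k$, give
$$\Big\|\max_{p\le2J}\Big\|\sum_{l<p}X_{k+l}\Big\|\,\Big\|_{L^2}+\Big\|\sum_{l<J}Y_{k+l}\Big\|_{L^2}\le CJn\tilde\epsilon+C\sqrt{Jn\mathcal T}\,\tilde\epsilon\le C\mathcal T\tilde\epsilon.\tag{17}$$

**Bounding the distance.** Let
$$A=\max_{p\le2J}\|w_{(k+p)n}-w_{kn}\|+2n\sum_{l<2J}s_{k+l}.$$
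By (16) and (17), $\|A\|_{L^2}\le Ch\mathcal T\tilde\epsilon\le C\iota\tilde\epsilon/\sqrt\epsilon$. Markov's inequality gives $\Pr(A>R/4)\le C(c_2/c_1)^2\gamma\delta$.

By Lemma 6(b), the hypothesis of Lemma 7(d) holds in all $2J$ epochs except with probability $16\mathcal T\omega^{10}\le16c_2^2\gamma\delta$. Outside these two events, every $w_t$ with $kn\le t\le kn+2\mathcal T$ lies within $R/4+2N\omega\le R/2$ of $w_{kn}$. So does $\hat w$, and hence $\|w_t-\hat w\|\le R$.

**Bounding the gradient.** Let $\bar g$ be the average of $\nabla f(w_t)$ over $kn\le t<kn+\mathcal T$. Summing $\eta\nabla f_{i_t}(w_t)=\beta u_{t-1}-u_t$ over this window gives
$$\mathcal T\bar g=-\sum_{l<J}(X_{k+l}+Y_{k+l})-\frac\beta\eta\big(u_{kn+\mathcal T-1}-u_{kn-1}\big).$$
The last term vanishes in (SGD). In (HB), Lemma 7(c) bounds its $L^2$ norm by $Ch\tilde\epsilon/\eta=C\tilde\epsilon/\theta\le C\mathcal T\tilde\epsilon$. Hence $\|\bar g\|_{L^2}\le C\tilde\epsilon$, and
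$$\Pr\big(\|\bar g\|>\sqrt\epsilon R/2\big)\le C(c_2/c_1)^2\gamma\delta.$$
Expand $\nabla f(w_t)$ around $\hat w$. The linear terms average to zero, so the distance bound gives $\|\nabla f(\hat w)-\bar g\|\le R^2/2\le\sqrt\epsilon R/2$. For small $c_2$, the three failure probabilities sum to at most $\gamma\delta/16$. ∎

## Appendix D. Proof of Lemma 2

Let $q_i(w)=\nabla f_i(w)-H(w-a)$. For $w,w'$ within distance $R$ of $a$, Assumption 1 and $\|\nabla f(a)\|\le R$ give
$$\|\nabla f_i(w)-\xi_i(a)\|\le2R,\qquad\|q_i(w)-\xi_i(a)\|\le3R,\tag{18}$$
and $q_i(w')-q_i(w)=(B_i+E)(w'-w)$ for some matrix with $\|E\|\le R$.

Write $\hat q_t=q_{i_t}(w_t)$. Subtracting the two updates gives (3), with the bracket equal to
$$q_{i'_t}(w'_t)-\hat q_t=(\hat q_{t^+}-\hat q_t)+(B_{i'_t}+E_t)y_t.$$
Set $P_t=\hat q_{t^+}-\hat q_0$ for $0\le t<n$, and $P_t=0$ otherwise. Then $P_{n-1}=0$ and $\hat q_{t^+}-\hat q_t=P_t-P_{t-1}$ for all $t\ge0$. The bound on $P_t$ follows from (18). Moreover,
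$$B_{i'_t}y_t=S_ty_{t+1}-S_{t-1}y_t-S_t(y_{t+1}-y_t).$$
This proves (3).

The two roots of the characteristic equation are $\mu$ and $\beta/\mu$. Hence $\chi_t=\langle v,z_{t+1}-\frac\beta\mu z_t\rangle$ satisfies $\chi_{-1}=0$ and
$$\chi_t=\mu\chi_{t-1}-\eta\big\langle v,(P_t+V_t)-(P_{t-1}+V_{t-1})+Q_t\big\rangle.$$
Unroll this recursion up to $t=\tau-1$ and sum by parts, using $1-\mu^{-1}=\kappa/\mu$. There is no boundary term, because $n$ divides $\tau$ and so $P_{\tau-1}=V_{\tau-1}=0$. This gives (4). ∎

## Appendix E. Proof of Lemma 4

### E.1 The rotated epoch

We first show that
$$\|y_t\|\le C\omega\ \ (t\le n-2),\qquad\|y_{t+1}-y_t\|\le C\omega^2\ \ (t\le n-3),\qquad\|y_{n-1}-y_{n-2}\|\le Cn\omega R.\tag{19}$$
Put $y_{-1}=-u_{-1}$, and note that $y_0=-u_0$. For $0\le t\le n-3$, step $t$ of the rotated run and step $t+1$ of the original run use the same component. Therefore
$$\|y_{t+1}-y_t\|\le\beta\|y_t-y_{t-1}\|+\eta\|y_t\|.\tag{20}$$

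**Setting (SGD).** By (18), $\|y_0-\eta\xi_{i_0}(a)\|\le2\eta R$. Together with (20) and $\eta n\le\frac18$, this gives the first two bounds in (19).

The first $n-1$ steps of the rotated run use every component except $i_0$, and $\sum_{i\ne i_0}\xi_i(a)=-\xi_{i_0}(a)$. So $y_{n-1}=w'_{n-1}-w_0$ is within $2\eta nR$ of $\eta\xi_{i_0}(a)$. Since $\|y_{n-2}-y_0\|\le Cn\omega^2\le Cn\omega R$, the third bound follows.

**Setting (HB).** We begin by showing that a stuck run is slow. Let $\ell=\lceil1/\omega\rceil$, so that $n\le\ell\le\mathcal T$. For $t<\ell$, balance and summation by parts give $\|\sum_{j\le t}\beta^{t-j}\xi_{i_j}(a)\|\le2N$. By (18),
$$\|u_t-\beta^{t+1}u_{-1}\|\le2\eta N+2\eta\ell R\le6\omega R.$$
Since $\theta\ell\le2$ and $\theta\le\frac12$, we have $\beta^\ell\ge e^{-4}$. Sum over $t<\ell$ and use $\|w_\ell-w_0\|\le2R$. This gives $\|u_{-1}\|\le C\omega R$, and therefore $\|u_t\|\le C\omega R$ for $-1\le t<n$. The same holds for the rotated run.

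It follows that
$$\|y_0\|\le C\omega R,\qquad\|y_{n-1}\|\le Cn\omega R,\qquad\|y_0-y_{-1}\|\le\theta\|u_{-1}\|+2\eta\le C\omega^2.$$
Let $y^*=\max_{0\le t\le n-2}\|y_t\|$. By (20), $\|y_{t+1}-y_t\|\le C\omega^2+\eta ny^*$ for $t\le n-3$. Summing these bounds and using $\eta n^2\le\frac1{64}$ gives $y^*\le C(\omega R+n\omega^2)$. This is at most $C\omega$ and also at most $Cn\omega R$, which proves (19).

**Contribution to $Z$.** We have $\|S_t\|\le N$ for all $t$, as well as $\|S_{n-2}\|=\|B_{i_0}\|\le2$ and $S_{n-1}=0$. By (19) and $\kappa\le2\omega$, the terms of $Z$ that involve $S_t$ contribute at most $CnN\omega^2$ over $t\le n-3$, and at most $Cn\omega R$ at $t=n-2$. The terms $E_ty_t$ with $t<n$ contribute at most $Cn\omega R$. As $N\omega\le R$, the first epoch contributes at most $Cn\omega R$ in total.

For $t\ge n$ we have $y_t=z_t$. Using $\kappa N\le R$ and $N\le R/\omega$, we conclude that
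$$Z\le Cn\omega R+CR\,W,\qquad W:=\sum_{t=n}^{\tau-1}\mu^{-t}\Big(\|z_t\|+\frac{\|z_{t+1}-z_t\|}\omega\Big).\tag{21}$$

### E.2 The linear response

Define matrices by $G_t=0$ for $t\le0$, $G_1=\eta I$, and
$$G_{t+1}=((1+\beta)I-\eta H)G_t-\beta G_{t-1}\qquad(t\ge1).$$
Let $G'_t=G_t-G_{t-1}$ and $G''_t=G'_t-G'_{t-1}$, and write $\Gamma(G)=\sum_{t=1}^\tau\mu^{-t}\|G_t\|$. We claim that
$$\Gamma(G)\le\frac{C\iota}\lambda,\qquad\Gamma(G')\le\frac{C\kappa\iota}\lambda,\qquad\text{and, in (HB),}\quad\Gamma(G'')\le\frac{C\omega\kappa\iota}\lambda.\tag{22}$$
All these matrices are polynomials in $H$, so we may work with one eigenvalue $\alpha\in[-\lambda,1]$ of $H$ at a time.

**Setting (SGD).** Here $G_t=\eta(I-\eta H)^{t-1}$ and $\eta=\kappa/\lambda$, so $\Gamma(G)\le\eta\tau\le\iota/\lambda$. Since $x(1-x)^m\le1/(m+1)$ on $[0,1]$,
$$\|G'_t\|\le\eta\max\{\kappa\mu^{t-2},\,1/(t-1)\}\qquad(t\ge2).$$
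Hence $\Gamma(G')\le\eta(2+\kappa\tau+\log\tau)\le C\eta\iota$, where $\log\tau\le\iota$ by (5).

**Setting (HB).** If $\alpha\ge0$, apply (15) to the function $\alpha x^2/2$. It shows that $\frac\alpha2G_t^2+\frac\beta{2\eta}(G'_t)^2$ is nonincreasing for $t\ge1$, and so is at most $\eta$. Thus $|G'_t|\le2\eta$ and $|\alpha G_t|\le2\omega$.

If $\alpha<0$, then $G'_{t+1}=\beta G'_t+\eta|\alpha|G_t$. So $G_t$ and $G'_t$ are nonnegative and nondecreasing in $|\alpha|$. At $\alpha=-\lambda$, with $\nu=\beta/\mu$, we have $G_t=\eta(\mu^t-\nu^t)/(\mu-\nu)$ and
$$G'_t=\eta\,\frac{\kappa\mu^{t-1}+(1-\nu)\nu^{t-1}}{\mu-\nu}\le\eta\mu^{t-1}.$$
Combining the two cases, summing the increments, and using $\eta\lambda/\kappa\le2\omega$ from (8), we obtain
$$\|G'_t\|\le2\eta\mu^t,\qquad\|G_t\|\le4\eta\mu^t/\kappa,\qquad\|HG_t\|\le8\omega\mu^t.$$
Also $G''_1=\eta I$, and $G''_{t+1}=-\theta G'_t-\eta HG_t$ has norm at most $C\eta\omega\mu^t$ for $t\ge1$. Now (22) follows from $\tau\le\iota/\kappa$, $\eta\le4\kappa^2/\lambda$ and $\kappa\le2\omega$.

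### E.3 Closing the estimate

Solving (3) and summing by parts gives
$$z_t=-\sum_{j<t}\big(G'_{t-j}(P_j+V_j)+G_{t-j}Q_j\big),$$
$$z_{t+1}-z_t=-\sum_{j\le t}\big(G''_{t+1-j}(P_j+V_j)+G'_{t+1-j}Q_j\big).$$
Multiply by $\mu^{-t}$, sum over $t<\tau$, and apply (22). In (SGD) the second formula is not needed, because both runs use the same component for $t\ge n$, and so $\|z_{t+1}-z_t\|\le\omega\|z_t\|$. Since $[P]\le3n$, both settings satisfy
$$W\le\frac{C\iota}\lambda\big(\kappa[P]+\kappa[V]+[Q]\big)\le\frac{C\iota}\lambda(\kappa n+Z).$$
Insert this into (21), and use $\omega\le2\kappa/\lambda$ and $R\iota/\lambda\le c_1\sqrt\gamma$. We obtain
$$Z\le Cc_1\sqrt\gamma\,(\kappa n+Z).$$
For small $c_1$, this implies $Z\le\frac14\kappa n\sqrt\gamma$. ∎

## Appendix F. Proof of Lemma 5

Let $\mathcal E$ be the event that both runs are balanced and $\langle v,\xi_{i_0}(a)\rangle^2\ge\gamma/2$.

The index $i_0$ is uniform. By CNC, $\langle v,\xi_{i_0}(a)\rangle^2\in[0,1]$ has mean at least $\gamma$, so it is at least $\gamma/2$ with probability at least $\gamma/2$. Complete epochs contribute zero to the partial sums, so Lemma 6(b) shows that each run is unbalanced with probability at most $8\mathcal T\omega^{10}\le\gamma/8$. Hence $\Pr(\mathcal E)\ge\gamma/4$.

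Suppose that $\mathcal E$ occurs and both runs are stuck. The left side of (4) is then at most $4R$ in absolute value, so Lemmas 3 and 4 give
$$4R\ge\tfrac14\eta\mu^{\tau-1}\kappa n\sqrt\gamma.$$
By (5), $\mu^{\tau-1}\ge\frac12e^{\kappa\tau/2}\ge\frac12e^{\iota/4}\ge\frac12\omega^{-10}$. Also $\eta\kappa n\sqrt\gamma\ge\omega^3\sqrt{\gamma\epsilon}\ge\omega^4$. Thus $4R\ge\omega^{-6}/8$, which is false because $R\le1$ and $\omega\le\frac1{16}$.

On $\mathcal E$, therefore, at least one of the two runs is not stuck. Rotation is a bijection on permutations, so the two runs have the same law. Each is not stuck with probability at least $\gamma/8$. ∎

## Appendix G. Proof of Theorem 1

Let $\mathcal C$ be the event in Lemma 1, and let
$$\mathcal S=\big\{\|\nabla f(\hat w)\|\le\sqrt\epsilon R\ \text{ and }\ \lambda_{\min}(\nabla^2f(\hat w))<-\sqrt\epsilon\big\}.$$
The point $\hat w$ and the state at time $kn+\mathcal T$ are determined by $k$ and the first $k+\mathcal T/n$ permutations. Condition on these. On $\mathcal S$, apply Lemma 5 from time $kn+\mathcal T$ with $a=\hat w$. With conditional probability at least $\gamma/8$, some iterate at a time in $[kn+\mathcal T,\,kn+2\mathcal T]$ is farther than $R$ from $\hat w$, and then $\mathcal C$ fails. Therefore
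$$\frac\gamma8\Pr(\mathcal S)\le\Pr(\mathcal C^c)\le\frac{\gamma\delta}{16},$$
so $\Pr(\mathcal S)\le\delta/2$. Since $\sqrt\epsilon R\le\epsilon$, the point $\hat w$ satisfies (1) on $\mathcal C\setminus\mathcal S$. This event has probability at least $1-\delta$.

Computing $\hat w$ takes at most $nK+\mathcal T=O(\Delta/(h\tilde\epsilon^2))$ iterations. Substituting the two values of $h$ gives the stated bounds. ∎

## Appendix H. Proof of Proposition 1

The construction uses components of opposite curvature to create a bias, in the spirit of the quadratic examples of Safran and Shamir (2020).

Fix a smooth $10$-periodic function $\psi$ with $|\psi|,|\psi'|,|\psi''|\le\frac12$ and $\psi(x)=bx$ on $[-3,3]$, where $b\in(0,1)$ is an absolute constant. Let $f$ be smooth and convex, with $f'=-2\epsilon$ on $(-\infty,\frac1{4\epsilon}]$, $f'=0$ on $[\frac1{4\epsilon}+1,\infty)$, and $|f''|,|f'''|\le C\epsilon\le\frac12$. For $\alpha\in(0,1]$, define the components by
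$$f_i'=f'+\alpha\sigma_i\psi,\qquad f_i(0)=f(0).$$
Here $\lfloor n/2\rfloor$ of the $\sigma_i$ equal $1$, equally many equal $-1$, and any remaining one equals $0$. Take $w_0=0$. Assumption 1 holds with $\Delta=1$, and CNC holds vacuously because $f$ is convex. It suffices to show that the first $c\epsilon^{-3}$ iterates are at most $\frac1{4\epsilon}$.

Write $x=w-10j$ for an integer $j$. While $|x|\le3$ and $w\le\frac1{4\epsilon}$, one step maps $x$ to $(1-\sigma_i\eta\alpha b)x+2\epsilon\eta$. If $\eta\alpha\le\frac1{4n}$, every product of at most $n$ such factors lies in $(0,2]$. An epoch spent in this region then has the following form, in any order:
$$x\mapsto(1-\eta^2\alpha^2b^2)^{\lfloor n/2\rfloor}x+r,\qquad0\le r\le4\epsilon\eta n.\tag{23}$$

**When all step sizes are at most $\frac1{4n}$:** Take $\alpha=1$. An epoch moves the iterate by at most $\frac14$. Consider an integer $j\ge0$ with $10j+3\le\frac1{4\epsilon}$. By (23), an epoch that starts at $x\in[1,2]$ advances by at most
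$$n(4\epsilon\eta-c\eta^2)\le Cn\epsilon^2.$$
To pass this interval, the sequence of epoch starting points must land in $[1,\frac54]$ and then advance by $\frac34$ through such epochs. That takes at least $c\epsilon^{-2}$ iterations. At least $c/\epsilon$ disjoint intervals of this kind must be passed before an iterate exceeds $\frac1{4\epsilon}$, which gives $c\epsilon^{-3}$ iterations in total.

**When the step size is a constant in $(\frac1{4n},1]$:** Take $\alpha=\frac1{4n\eta}$ and $j=0$. An epoch that starts with $|x|\le1$ stays in $|x|\le2+4\epsilon n\le3$. By (23), it ends with $|x|\le1-c/n+4\epsilon n$, which is at most $1$ when $\epsilon$ is a sufficiently small multiple of $n^{-2}$. The iterates never leave $[-3,3]$. ∎
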